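# Exploration in Contextual Bandits Costs Memory or Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the resources that a contextual bandit learner needs in order to explore. Confidence-bound methods store a Gram matrix, and sampling methods draw fresh random numbers. Learned exploration networks aim to do without both. We show that no method can do so in the worst case, and we determine the trade-offs.

For $n$ arms with linear rewards in dimension $d$, every deterministic learner with $S\le cd^2$ bits of memory has linear regret. Once $T\ge d^2$, the optimal regret over $T$ rounds is $\widetilde\Theta(T\min\{1,\sqrt{nd/S}\})$, and a new exploration network of width about $S/d$ attains it. For noiseless rewards given by a ReLU network, the optimal regret with $S$ bits of memory and $B$ secret random bits is $\max\{\sqrt T,\,T/(S+B)\}$, up to factors polynomial in $n$, the network size and $\log T$. For polynomial-time learners, under the Learning with Errors assumption, memory cannot replace randomness: already for one neuron the optimal regret is $\max\{\sqrt T,\,T/(B+1)\}$, up to such factors.

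## 1 Introduction

In each round of a contextual bandit, a learner sees $n$ arms described by vectors in $\mathbb R^d$, plays one, and observes that arm's reward alone. To learn about arms that currently look worse, it has to explore.

Methods with regret guarantees pay for exploration in one of two ways. Upper Confidence Bound (UCB) methods are deterministic, but they keep a Gram matrix of size quadratic in the number of features (Abbasi-Yadkori et al., 2011; Zhou et al., 2020). Inverse gap weighting can run in linear memory, but it randomizes throughout the run (Abe and Long, 1999; Foster and Rakhlin, 2020).

Ban, Yan, Banerjee and He (2026) proposed a third way, EE-Net. An exploitation network $f_1$ estimates the reward. An exploration network $f_2$ learns the "potential gain", which is the residual of $f_1$. The learner plays the arm that maximizes $f_1+f_2$. This design uses memory linear in the number of weights, uses randomness only at initialization, and is meant to work without assumptions on the contexts.

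We ask whether any learner with these properties can explore, whatever its architecture and training rule. Our contributions are as follows.

1. **Linear rewards.** Every deterministic learner with at most $cd^2$ bits of memory has linear regret, even without noise. The regret per round is $\Omega(\min\{1,\sqrt{nd/S}\})$ (Theorem 1).
2. **An optimal exploration network.** We give a deterministic rule of the form $f_1+\gamma f_2$ that matches this bound within a factor $O(\sqrt{\log T})$, with noisy rewards (Theorem 2).
3. **Neural rewards.** For noiseless ReLU networks of any depth, the optimal regret is $\max\{\sqrt T,T/(S+B)\}$ up to polynomial factors in $n$, the network size and $\log T$. Stored bits and random bits are thus interchangeable (Theorem 3).
4. **Efficient learners.** Under Learning with Errors (LWE), $S$ drops out of this formula for polynomial-time learners, already for one neuron (Theorem 4).

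Section 3 sets up the problem, Section 4 describes the algorithm, and Section 5 states the results. The appendices contain the proofs.

## 2 Related Work

**Reducing memory.** Kuzborskij et al. (2019) replace the Gram matrix of linear UCB by a Frequent Directions sketch (Liberty, 2013). Wen et al. (2026) observe that such methods can have linear regret, and they let the sketch grow, up to the full matrix in the worst case. These results concern particular algorithms. Theorem 1 shows that quadratic growth is unavoidable for every deterministic algorithm, whether or not it is optimistic or estimates a covariance.

Quadratic memory barriers are known for regression (Sharan et al., 2019) and convex optimization (Blanchard, 2024; Menart et al., 2026). There, small memory slows convergence. Here it prevents the average regret from tending to zero.

**Deterministic exploration.** Helmbold et al. (2000) introduced apple tasting, a binary problem with one uninformative action, and proved $\sqrt T$ bounds for it. Chase and Mehalel (2024) showed that deterministic apple tasters nearly match randomized ones when time and memory are unlimited. Theorems 3 and 4 quantify what happens when these resources are limited. Cryptographic barriers to exploration by randomized learners are known in reinforcement learning (Golowich et al., 2024).

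**Techniques we borrow.** Algorithm 1 combines inverse gap weights, the shrinkage step of Frequent Directions, and the moment matching used in herding (Welling, 2009). Eliminating an opponent's seeds by watching its moves is familiar from repeated games (Budinich and Fortnow, 2011) and robust streaming (Stoeckl, 2023). Lemma C.6 combines exponential weights in the style of Chase and Mehalel with merge-and-reduce sampling (Bagchi et al., 2007). The encoding of lattice ciphertexts by quadratic threshold functions is due to Klivans and Sherstov (2009); see also Tiegel (2024).

## 3 Problem Definition

Let $n,T\ge2$. In round $t\in[T]$ the learner receives arms $X_t=(x_{t,1},\dots,x_{t,n})$ in the unit ball of $\mathbb R^d$ and plays an index $\hat i$. It observes a reward $r_t\in[-1,1]$ with conditional mean $h(x_{t,\hat i})$, for an unknown function $h$. Rewards are *noiseless* if $r_t=h(x_{t,\hat i})$. The regret is
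$$\mathbf R_T=\mathbb E\sum_{t=1}^T\Big(\max_i h(x_{t,i})-h(x_{t,\hat i})\Big).$$

An *instance* consists of $h$, the reward distributions, and a rule that chooses $X_t$ from the earlier contexts, plays and rewards. The rule may be computationally unbounded, but it does not see the learner's random bits.

**Definition 1.** An *$(S,B)$-learner* has a uniform seed $\rho\in\{0,1\}^B$ and a state $s_t\in\{0,1\}^S$, where $S\ge1$ and $s_0=0$. It plays $\hat i=\pi_t(\rho,s_{t-1},X_t)$ and sets $s_t=\upsilon_t(\rho,s_{t-1},X_t,r_t)$, for arbitrary maps $\pi_t,\upsilon_t$. It is *deterministic* if $B=0$.

The clock, the seed and the workspace used within a round are not charged to $S$. A lower bound for fewer than $n$ arms also holds for $n$ arms, by padding with copies of an arm.

**Notation.** Let $\sigma(a)=\max\{a,0\}$. A *linear reward* is $\langle\theta,x\rangle$ and a *neuron* is $\sigma(\langle\theta,x\rangle)$, in both cases with $\|\theta\|\le1$. Norms are Euclidean or Frobenius. For a symmetric matrix $A$, the matrix $A_+$ is obtained by zeroing its negative eigenvalues. The letters $c,C$ denote positive absolute constants that may change between uses.

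## 4 Proposed Method: A Low-Rank Exploration Network

The method uses a fixed feature map $\phi(x)\in\mathbb R^p$ with $\|\phi(x)\|\le1$ and a norm bound $W\ge1$. For linear rewards, take $\phi(x)=x$ and $W=1$.

**(1) Exploitation network.** The estimate $f_1(x)=\langle w,\phi(x)\rangle$ is trained by projected gradient descent on the squared loss.

**(2) Exploration network.** The input is $z=(\phi(x),f_1(x)/W)$. The output is $f_2(z)=z^\top Mz$, where $M\succeq0$ has rank at most $k$. The training loss is
$$\mathcal L_2=f_2(z_{\hat i})-\sum_i\mu_if_2(z_i),$$
where $\mu$ is the distribution that inverse gap weighting would have played. The algorithm never samples from $\mu$.

**Algorithm 1.** Inputs: $k,W,\gamma$. Set $w=0$, $M=0$, $\eta_1=1/\sqrt T$ and $\eta_2=W^2/\sqrt T$. In each round:

1. Compute $u_i=\langle w,\phi(x_{t,i})\rangle$ and $z_i=(\phi(x_{t,i}),u_i/W)$ for all $i$.
2. Play $\hat i\in\arg\max_i\,(u_i+\gamma z_i^\top Mz_i)$ and observe $r_t$.
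3. Replace $w$ by the projection of $w-\eta_1(u_{\hat i}-r_t)\phi(x_{t,\hat i})$ onto the ball of radius $W$.
4. Take $b\in\arg\max_iu_i$. Set $\mu_i=1/(n+4\gamma(u_b-u_i))$ for $i\ne b$, and $\mu_b=1-\sum_{i\ne b}\mu_i$.
5. Set $G=z_{\hat i}z_{\hat i}^\top-\sum_i\mu_iz_iz_i^\top$ and $M'=M-\eta_2G$.
6. Let $\tau$ be the $(k+1)$-st largest eigenvalue of $M'_+$, or $0$ if $k>p$. Replace $M$ by $(M'-\tau I)_+$.

**Remark 1 (Network structure).** Factoring $M$ gives $f_2(z)=\sum_{j\le k}\langle q_j,z\rangle^2$. This is a two-layer network with $k$ quadratic units.

**Remark 2 (Exploration direction).** The gradient step has a downward term for the played arm and upward terms for the arms that were passed over. Unlike in EE-Net, $f_2$ is trained on unplayed arms too, and it needs no labels.

**Remark 3 (Space complexity).** The state consists of $k+1$ vectors. Appendix B shows that $O(kp\log(pWT))$ bits suffice.

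## 5 Regret Analysis

We begin with linear rewards.

**Theorem 1.** *Let $S\le2^{-28}d^2$. For every $n$, every $T$ and every deterministic learner with $S$ bits of memory, there are a fixed context sequence and a noiseless linear reward such that*
$$\mathbf R_T\ge c\,T\min\Big\{1,\sqrt{nd/S}\Big\}.$$

**Theorem 2.** *Suppose $|h(x)-\langle\theta,\phi(x)\rangle|\le\zeta$ for all $x$, where $\|\theta\|\le W$. Put $\mathcal E=16W^2\sqrt T+4W^2T/k+2\zeta^2T$ and $\gamma=\sqrt{nT/(2\mathcal E)}$. Then Algorithm 1 satisfies*
$$\mathbf R_T\le6W\sqrt n\,T^{3/4}+3WT\sqrt{n/k}+4\sqrt n\,\zeta T.$$

For $T\ge d^2$, take $W=1$, $\zeta=0$ and $k$ of order $S/(d\log T)$. Then $k\le\sqrt T$, so the middle term dominates. With the trivial bound $\mathbf R_T\le 2T$, this gives the following.

**Corollary 1.** *If $T\ge d^2$ and $Cd\log T\le S\le2^{-28}d^2$, the optimal worst-case regret of deterministic learners on linear rewards is $T\min\{1,\sqrt{nd/S}\}$, up to a factor $O(\sqrt{\log T})$.*

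Removing either restriction restores sublinear regret. Linear UCB is deterministic and has regret $\widetilde O(d\sqrt T)$ with $O(d^2)$ stored numbers (Abbasi-Yadkori et al., 2011). Inverse gap weighting is randomized and has regret $O(\sqrt n\,T^{3/4})$ with $O(d)$ stored numbers (Foster and Rakhlin, 2020).

We now turn to neural rewards and allow a secret seed.

**Assumption 1.** The class $\mathcal H$ contains all neurons and consists of $\lambda$-Lipschitz functions from the unit ball to $[-1,1]$. A finite set $\mathcal N\subseteq\mathcal H$ approximates each member within $1/T$ in supremum norm. The *size* of the class is $P=d\log(\lambda dnT)+\log|\mathcal N|$.

For example, fully connected ReLU networks with $p$ weights, any depth of at least two, and layers of spectral norm at most one have $P=O(p\log(pnT))$.

**Theorem 3.** *Let Assumption 1 hold, with $d\ge C\log T$ and $S\ge CP^2$. The optimal worst-case regret $\mathbf R_T^*$ of $(S,B)$-learners on noiseless instances from $\mathcal H$ satisfies*
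$$c\max\Big\{\sqrt T,\frac{T}{(S+B)\log(2S+2B)}\Big\}\le\mathbf R_T^*\le CnP^6\max\Big\{\sqrt T,\frac T{S+B}\Big\}.$$
*The lower bound holds for every $S\ge1$.*

The learner that attains $T/S$ takes exponential time. The last theorem shows that no efficient learner can replace it.

**Assumption 2 (LWE).** Let $q\in[\kappa^2,2\kappa^2]$ be prime and let $\mathbf s\in\mathbb Z_q^\kappa$ be uniform. An LWE sample is $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e\bmod q)$, where $\mathbf a$ is uniform and $e$ is an $N(0,\kappa)$ variable rounded to the nearest integer. For a given $\Lambda\le2^\kappa$, no circuit of size $\Lambda$ distinguishes such samples from uniform ones with advantage above $1/\Lambda$.

The standard conjecture (Regev, 2009) allows $\Lambda$ to be any polynomial in $\kappa$, for large $\kappa$. Its subexponential form allows $\Lambda=2^{\kappa^c}$.

**Theorem 4.** *Let $d\ge C$, and let Assumption 2 hold with $\kappa=\lfloor\sqrt d/2\rfloor$. Consider a learner with $B$ random bits, unlimited memory and total running time $\mathsf t$, where $(dnT\mathsf t)^C\le\Lambda$. On some noiseless instance whose reward is one neuron,*
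$$\mathbf R_T\ge c\max\Big\{\sqrt T,\frac{T}{d^5(B+1)}\Big\}.$$
*Conversely, a polynomial-time learner with $B$ random bits has regret at most $Cnd^2\log^2(nT)\max\{\sqrt T,T/(B+1)\}$ on all such instances.*

**Remark 4 (Learned exploration).** Consider networks with $p$ weights of $b$ bits each, initialized from $O(pb)$ random bits and then updated by any deterministic online rule. They form an $(O(pb),O(pb))$-learner. By Lemma C.3, if $d\ge C\log(2pb)$, their worst-case regret on one neuron is linear in $T$. A replay buffer escapes this bound, but not Theorem 4. These results do not conflict with the theorem of Ban et al. (2026), which takes the width, and hence $S$ and $B$, polynomial in $T$.

**Remark 5 (Scope).** Theorem 1 applies to a randomly initialized learner once its seed is fixed. It does not cover secret seeds. Theorems 3 and 4 do, using contexts that adapt to past plays. Their upper bounds are proved only for noiseless rewards.

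The key to Theorem 1 is the following lemma, proved in Appendix A. Let $\mathcal Q=\{\pm d^{-1/2}\}^d$. Draw tuples $V^1,\dots,V^m,Y^1,\dots,Y^m$ independently and uniformly from $\mathcal Q^n$. Call the vectors $V^l_i$ *decoys* and the vectors $Y^l_i$ *targets*.

**Lemma 1 (Substitution).** *Let $d\ge2^{14}$ and fix any map $\pi:\mathcal Q^n\to[n]$. With probability at least $1-2\exp(-mnd/2^{15})$, there are $X\in\mathcal Q^n$ and $l\in[m]$ such that $X_{\pi(X)}$ is a decoy and*
$$\sum_{i\ne\pi(X)}\|X_i-Y_i^l\|\le\frac{n-1}4.$$

The failure probability is small enough for a union bound over all memory states. The learner can therefore be made to play decoys forever, while the arms it declines stay close to targets.

### 5.1 Connection to Neural Tangent Kernel

Let $\phi(x)$ be the gradient of a network at initialization, rescaled to norm at most one. Theorem 2 then covers every reward within $\zeta$ of the tangent model. Its bound involves no effective dimension and no lower bound on the kernel's eigenvalues, and contexts may repeat or be adaptive. If $k>p$, then $\tau=0$ throughout, and the proof allows the terms containing $k$ to be deleted. For $\zeta=0$ this gives regret $6W\sqrt n\,T^{3/4}$ with a deterministic rule.

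## 6 Conclusion

Exploration can be learned by a second network, but that network must be large. For linear rewards, deterministic average regret $\varepsilon$ takes about $nd/\varepsilon^2$ bits, until this reaches the size of the Gram matrix. For noiseless neural rewards it takes about $1/\varepsilon$ bits of memory or randomness, and under LWE an efficient learner must use randomness. The linear trade-off with secret seeds and the neural trade-off with noise remain open.

## Appendix A. Proof of Theorem 1

### A.1 Proof of Lemma 1

Identify $\mathcal Q^{n-1}$ with a Hamming cube of dimension $D=(n-1)d$, and put $\beta=e^{-D/8192}$.

We first recall concentration on the cube. Let $A$ be a nonempty subset, and let $a$ be the mean Hamming distance to $A$. McDiarmid's inequality gives $\Pr(A)\le e^{-2a^2/D}$ and $\Pr(\mathrm{dist}\ge t)\le e^{-2(t-a)_+^2/D}$. The product of these bounds is at most $e^{-t^2/D}$. Taking $t=D/64$ gives
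$$\Pr(A)\ge\beta\quad\Longrightarrow\quad\Pr\big(\mathrm{dist}(\cdot,A)\ge D/64\big)\le\beta.\tag{1}$$

For $i\in[n]$ and $v\in\mathcal Q$, place $v$ in position $i$. Let $A(i,v)\subseteq\mathcal Q^{n-1}$ be the set of ways to fill the other positions so that $\pi$ selects $i$. Call a tuple $V$ *thin* if $A(\pi(V),V_{\pi(V)})$ has measure below $\beta$. For uniform $V$,
$$\Pr(V\text{ is thin})=\sum_i\mathbb E_v\big[\Pr(A(i,v))\,\mathbf 1\{\Pr(A(i,v))<\beta\}\big]\le n\beta.$$
So, except with probability $(n\beta)^m$, some decoy tuple is not thin. The first such tuple gives a position $i$ and a decoy $v$ with $\Pr(A(i,v))\ge\beta$.

The targets are independent of $(i,v)$. By (1), except with probability $\beta^m$, some $Y^l$ with position $i$ removed lies within Hamming distance $D/64$ of a point of $A(i,v)$. Insert $v$ into that point at position $i$ to obtain $X$. Then $\pi(X)=i$. Each differing coordinate contributes $4/d$ to the squared distance, so
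$$\sum_{j\ne i}\|X_j-Y^l_j\|^2\le(n-1)/16.$$
Cauchy–Schwarz gives the stated bound. Finally, $n\le e^{n-1}$ and $d\ge2^{14}$ imply $\beta\le n\beta\le e^{-nd/2^{15}}$. ∎

### A.2 Main Proof

The hypothesis implies $d\ge2^{14}$. We may assume $n\le d/16$, since the minimum in the theorem already equals one at $n=\lfloor d/16\rfloor$. Set
$$m=\Big\lceil\frac{2^{15}(S+4)}{nd}\Big\rceil,\qquad\text{so that}\qquad mn\le d/8.$$

**Choosing decoys and targets.** Call round $t$ *good* if the conclusion of Lemma 1 holds for $\pi_t(s,\cdot)$ for all $2^S$ states $s$. Each round is good with probability at least $1-2^{S+1}e^{-S-4}\ge7/8$.

Let $\Pi$ project onto the span of the decoys, which has dimension at most $d/8$. Given the decoys, for each target $y$ the variable $y^\top\Pi y$ has mean at most $1/8$. Its variance is $2d^{-2}\sum_{a\ne b}\Pi_{ab}^2\le1/(4d)$. By Chebyshev's inequality it exceeds $3/4$ with probability at most $1/d$. Hence, with probability at least $7/8$,
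$$\|(I-\Pi)y\|\ge1/2\quad\text{for every target }y.\tag{2}$$
For each $t$, the probability that $t$ is good and (2) holds is at least $3/4$. We may therefore fix decoys and targets for which (2) holds and at least $3T/4$ rounds are good.

**The contexts.** Run the learner with all rewards equal to zero. In a good round, present the tuple that Lemma 1 gives for its current state. In any other round, present $V^1$. This defines a fixed sequence on which the learner always plays a decoy. The run is therefore the true run for every $\theta$ orthogonal to the decoys.

**The reward.** Let $E_i=\mathrm{span}\{(I-\Pi)Y_i^l:l\in[m]\}$, with orthogonal projection $\Pi_i$. Then $1\le\dim E_i\le m$ and $\Pi_iY_i^l=(I-\Pi)Y_i^l$. Choose $i\in[n]$ uniformly, and then choose $\theta$ uniformly on the unit sphere of $E_i$. This $\theta$ is orthogonal to the decoys.

A coordinate $Z$ of a uniform unit vector in dimension $m'$ has $\mathbb EZ^2=1/m'$ and $\mathbb EZ^4\le3/m'^2$. Hölder's inequality gives $\mathbb E|Z|\ge1/\sqrt{3m'}$. By symmetry,
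$$\mathbb E\big[\sigma(\langle\theta,x\rangle)\mid i\big]\ge\frac{\|\Pi_ix\|}{2\sqrt{3m}}.$$

The played arm has reward zero, so a round's regret is at least $\sigma(\langle\theta,X_i\rangle)$. By (2) and Lemma 1, its expectation in a good round is at least
$$\frac1{2n\sqrt{3m}}\sum_{i\ne\hat i}\Big(\frac12-\|X_i-Y_i^l\|\Big)\ge\frac{n-1}{8n\sqrt{3m}}\ge\frac1{28\sqrt m}.$$
Some $\theta$ therefore gives $\mathbf R_T\ge T/(38\sqrt m)$. Since $m\le C\max\{1,S/(nd)\}$, the theorem follows. ∎

## Appendix B. Proof of Theorem 2

Write $\bar h=\langle\theta,\phi\rangle$, $\omega=(\theta,-W)$ and $U=\omega\omega^\top$. The potential gain of arm $i$ is $g_i=\bar h(x_{t,i})-u_i=\langle\omega,z_i\rangle$. We have $\|U\|=\operatorname{tr}U\le2W^2$ and $\|z_i\|^2\le2$. Also $\|G\|^2\le8$, because $G$ is a difference of two positive semidefinite matrices of norm at most two.

### B.1 Exploitation and Exploration Error Bounds

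**Lemma B.1.** $\mathbb E\sum_tg_{t,\hat i}^2\le5W^2\sqrt T+\zeta^2T$.

*Proof.* Evaluate $u,g,h,\bar h$ at the played arm. Projection does not increase the distance to $\theta$, so
$$\|w_t-\theta\|^2\le\|w_{t-1}-\theta\|^2-2\eta_1(u-r_t)(u-\bar h)+4W^2\eta_1^2.$$
The conditional mean of $(u-r_t)(u-\bar h)$ is $(u-h)(u-\bar h)\ge g^2-\zeta|g|\ge(g^2-\zeta^2)/2$. Sum over $t$ and divide by $\eta_1$. ∎

**Lemma B.2.** $\sum_t\langle G_t,M_{t-1}-U\rangle\le6W^2\sqrt T+4W^2T/k$.

*Proof.* The matrix $M_t$ is the projection of $M'-\tau_tI$ onto the positive semidefinite cone, which contains $U$. Thus $\langle M'-\tau_tI-M_t,U-M_t\rangle\le0$, and so $\langle M'-M_t,U-M_t\rangle\le\tau_t\operatorname{tr}U$. Expanding squares,
$$\begin{aligned}\|M_t-U\|^2&\le\|M'-U\|^2+2\tau_t\operatorname{tr}U\\&\le\|M_{t-1}-U\|^2-2\eta_2\langle G_t,M_{t-1}-U\rangle+8\eta_2^2+4W^2\tau_t.\end{aligned}$$
Since $M'\preceq M_{t-1}+\eta_2\sum_i\mu_iz_iz_i^\top$, monotonicity of eigenvalues gives $\operatorname{tr}M'_+\le\operatorname{tr}M_{t-1}+2\eta_2$. Step 6 removes at least $k\tau_t$ from this trace, so $\sum_t\tau_t\le2\eta_2T/k$. Summing the display bounds the quantity in the lemma by $2W^4/\eta_2+4\eta_2T+4W^2T/k$. ∎

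### B.2 Main Proof

Fix a round and an arm $j$, and let $\Delta_i=u_b-u_i$. Then
$$\bar h(x_{t,j})-\bar h(x_{t,\hat i})=\underbrace{g_j-\Delta_j}_{I_1}+\underbrace{\sum_i\mu_i\Delta_i}_{I_2}+\underbrace{\sum_i\mu_iu_i-u_{\hat i}}_{I_3}-g_{\hat i}.$$

We have $1/\mu_j\le n+4\gamma\Delta_j$, also when $j=b$. The inequality $g_j\le\gamma\mu_jg_j^2+1/(4\gamma\mu_j)$ therefore gives
$$I_1\le\frac n{4\gamma}+\gamma\sum_i\mu_ig_i^2=\frac n{4\gamma}+\gamma g_{\hat i}^2-\gamma\langle G,U\rangle.$$
The definition of $\mu$ gives $I_2\le(n-1)/(4\gamma)$. The score of $\hat i$ is at least the $\mu$-average of the scores, so $I_3\le\gamma\langle G,M\rangle$. Finally, $-g_{\hat i}\le\gamma g_{\hat i}^2+1/(4\gamma)$. Together,
$$\bar h(x_{t,j})-\bar h(x_{t,\hat i})\le\frac n{2\gamma}+2\gamma g_{\hat i}^2+\gamma\langle G,M-U\rangle.$$
Lemmas B.1 and B.2 now give
$$\mathbf R_T\le2\zeta T+\frac{nT}{2\gamma}+\gamma\mathcal E=2\zeta T+\sqrt{2nT\mathcal E},$$
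which implies the theorem. ∎

**Finite precision.** After each round, round $w$ and the vectors $q_j$ toward zero. This increases neither $\|w\|$ nor $\operatorname{tr}M$, and $\operatorname{tr}M\le2\eta_2T$ throughout. With $O(\log(pWT))$ bits per entry, rounding changes $\|w-\theta\|^2$ and $\|M-U\|^2$ by at most $T^{-2}$. The bounds in both lemmas grow by at most one, so the regret bound changes by at most a constant factor.

## Appendix C. Proof of Theorem 3

### C.1 Lower Bounds

We use two arms. If $d\ge C\log(2N)$, there are $N$ unit vectors $v_j\in\mathbb R^{d-1}$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Define
$$x_j=\frac{(v_j,1)}{\sqrt2},\qquad\theta_j=\frac{(v_j,-1/2)}{\sqrt2},\qquad o=\frac{(0,-1/2)}{\sqrt2}.$$
The neuron $h_j$ with weights $\theta_j$ has $h_j(x_j)=1/4$, $h_j(o)=1/8$, and $h_j(x_l)=0$ for $l\ne j$.

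The first lemma is the classical apple-tasting argument.

**Lemma C.1.** *If $d\ge C\log T$, every learner has regret at least $\lfloor\sqrt T\rfloor/16$ on some noiseless neuron instance.*

*Proof.* Let $m=\lfloor\sqrt T\rfloor$. For $j=1,\dots,m$, present $(x_j,o)$ for $m$ rounds. Present $(o,o)$ afterwards. If, under $h_{m+1}$, each $x_j$ is played with probability at least $1/2$, the regret is at least $m/16$. Otherwise some $x_j$ is played with probability below $1/2$. The runs under $h_j$ and $h_{m+1}$ agree until $x_j$ is played, so the regret under $h_j$ is at least $m/16$. ∎

**Lemma C.2 (Committees).** *Suppose each seed in a finite nonempty set $\mathcal R$ answers each of $N$ questions with $1$ or $2$. For any odd $K>50\ln(2N)$, there is a list of $K$ seeds from $\mathcal R$ such that, on every question, at most $0.6|\mathcal R|$ seeds disagree with the list's majority.*

*Proof.* Sample the list uniformly. The probability that its vote share on some question is off by more than $0.1$ is at most $2Ne^{-K/50}<1$. ∎

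We shall keep a set $\mathcal R$ that contains the true seed, starting from $\{0,1\}^B$. Whenever the learner disagrees with a committee for $\mathcal R$, we keep only the seeds that also disagree. The set stays nonempty, so **at most $2B$ disagreements occur**.

**Lemma C.3.** *There is $m\le C(S+B)\log(2S+2B)$ such that, if $T\ge m$ and $d\ge C\log(2m)$, every $(S,B)$-learner has regret at least $T/(16m)$ on some noiseless neuron instance.*

*Proof.* Choose $m$ of the stated order and an odd $K>50\ln(2m)$ with $m\ge8((S+B)K+1)$. Arrange $x_1,\dots,x_{2m}$ into $m$ ordered pairs.

In round $t$, a seed and a state determine a vector in $\{1,2\}^m$ of choices on these pairs. At most $2^{(S+B)K}$ vectors are coordinatewise majorities of $K$ such vectors. A uniform $\nu\in\{1,2\}^m$ agrees with a given vector in at most $m/4$ places with probability at most $e^{-m/8}$. Call $t$ *good* if $\nu$ agrees with every such majority in more than $m/4$ places. Each round is good with probability at least $1/2$, so fix $\nu$ with at least $T/2$ good rounds. In pair $l$, call position $\nu_l$ the decoy and the other position the target.

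Consider the *null game*, in which all rewards are zero. A pair is *spent* once its target has been played. In a round that is not good, present two zero vectors. In a good round, the past contexts determine a state for every seed in $\mathcal R$. Take a committee for the $m$ pairs, and present an unspent pair on which its majority chooses the decoy. Such a pair exists: each spent pair came from a disagreement, and $2B\le m/4$.

In at least $T/2-2B\ge T/4$ rounds, the learner plays the decoy of an unspent pair.

Now choose $l^*\in[m]$ uniformly, and let the reward be the neuron $h_j$ for which $x_j$ is the target of pair $l^*$. Use the same context rule until that pair is spent, and zero vectors afterwards. Until then, the true game equals the null game. Each of the rounds just counted therefore costs $1/4$ with probability $1/m$. Some $l^*$ gives regret at least $T/(16m)$. ∎

### C.2 Upper Bounds

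A predictor outputs an estimate $u\in[-1,1]$ for any arm $x$. Call a played arm a *surprise* if $|u-h(x)|>4/T$. The next lemma records the standard halving and ellipsoid predictors.

Let $\tilde x$ be $x$ rounded toward zero, with $\|\tilde x-x\|\le1/(\lambda T)$. A tilde on a scalar denotes rounding to within $1/T$. Both take $O(P)$ bits. Fix $f^*\in\mathcal N$ within $1/T$ of $h$, so that
$$|f^*(\tilde x)-h(x)|\le2/T.\tag{3}$$

**Lemma C.4.** *Under Assumption 1, a deterministic predictor with $O(P^2)$ bits has at most $L=\log_2|\mathcal N|$ surprises. For neurons, a deterministic polynomial-time predictor has at most $L=O(d^2\log T)$ surprises.*

*Proof.* Store $(\tilde x,\tilde r)$ for each surprise. Predict a median of $f(\tilde x)$ over those $f\in\mathcal N$ that fit all stored pairs within $3/T$. By (3), $f^*$ always fits. A surprise has $|u-\tilde r|>3/T$, so it eliminates at least half of the remaining functions.

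For neurons, use the central-cut ellipsoid method (Grötschel et al., 1988, Section 3.2). In finite precision and polynomial time, it maintains an ellipsoid containing the part of the initial ball that satisfies all cuts, and each cut multiplies the volume by at most $e^{-1/(5d)}$. Start from the ball of radius two. With center $w$, predict $u=\min\{1,\sigma(\langle w,x\rangle)\}$. This link is nondecreasing and 1-Lipschitz, so a surprise gives $\operatorname{sign}(r-u)\langle\theta-w,x\rangle>4/T$. The corresponding cut through $w$ retains the ball of radius $1/T$ around $\theta$. Hence there are at most $5d^2\ln(2T)$ cuts. ∎

**Lemma C.5 (Exploring with randomness).** *A predictor with at most $L$ surprises gives a learner with $B$ random bits, no extra memory, polynomial extra time, and regret*
$$O\big((nL+\log T)\log(nT)\big)\cdot\max\{\sqrt T,\,T/(B+1)\}.$$

*Proof.* Let $m=\lfloor\min\{\sqrt T,B/(C\log(nT))\}\rfloor$. If $m<3\ln T$, the trivial bound $2T$ suffices.

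Otherwise, suppose first that each round independently plays a uniform arm with probability $m/T$, and is greedy otherwise. If some arm has prediction error above $4/T$, the round produces a surprise with probability at least $m/(nT)$. The expected number of such rounds is thus at most $nLT/m$. Every other greedy round costs at most $8/T$. The regret is at most $2m+2nLT/m+8$.

More than $2m$ rounds explore with probability at most $e^{-m/3}\le1/T$. Generate only the first $2m$ waiting times and arms, each within total variation $T^{-2}$, from $O(\log(nT))$ seed bits apiece. The law of the schedule changes by $O(1/T)$, so the regret changes by $O(1)$. The schedule can be recomputed from the seed in every round. ∎

**Lemma C.6 (Exploring with memory).** *Let $\mathcal C$ be a finite family of sets of items, with $\emptyset\in\mathcal C$. Let $N\ge2$, $1\le k\le N$, $\alpha=\ln(2N|\mathcal C|)$ and $D=1+\lfloor\log_2N\rfloor$. A deterministic procedure can read up to $N$ items, deciding on arrival whether to mark each one, so that:*

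1. *it marks at most $2k\alpha$ items and stores at most $2k(\alpha+D)$ items;*
2. *at all times, each $A\in\mathcal C$ with no marked item has received at most $(8+D^2)\alpha N/k$ items.*

*Proof.* Store the marked items, together with buffers at levels $0,\dots,D-1$. An item at level $j$ has weight $2^j$. Call $A$ *alive* if it has no marked item, and define
$$\Phi=\sum_{A\text{ alive}}\ \prod_{\text{buffered }z\in A}\Big(1+\frac{k\,\mathrm{wt}(z)}N\Big)\ge1.$$
Mark a new item if the sets containing it contribute at least $\Phi/k$. This multiplies $\Phi$ by at most $1-1/k$. Otherwise put the item at level $0$, which multiplies $\Phi$ by at most $1+1/N$.

When a buffer holds $2k$ items, *halve* it: form $k$ pairs, move one item of each pair up a level, and discard the other. Total weight is preserved. Hence no weight exceeds $N/k$, level $j$ is halved at most $N/(k2^{j+1})$ times, and there are at most $N$ halvings.

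To choose the promoted items, consider independent fair choices. Then $\mathbb E\Phi$ does not increase. Indeed, write $1+y$ for an item's old factor. A pair with one item in $A$ has expected new factor $1+y$, and a pair with both items in $A$ has new factor $1+2y\le(1+y)^2$.

Suppose $A$ has $a$ items in the buffer, of which $a'$ are promoted. Then $2a'-a$ is a sum of at most $a$ independent signs. By Hoeffding's inequality, with probability at least $1-1/(2N)$, every $A$ satisfies
$$2a'\ge a-\sqrt{2a\alpha}\ge\Big(1-\frac1{2D}\Big)a-D\alpha.\tag{4}$$
Some choice therefore satisfies (4) and multiplies $\Phi$ by at most $(1-1/(2N))^{-1}\le1+1/N$. Use the first such choice.

After $J$ marks, $1\le\Phi\le e^2|\mathcal C|e^{-J/k}$. This gives $J\le2k\alpha$ and $\ln\Phi\le2\alpha$, and proves claim 1.

Fix an alive set $A$. Let $F_j$ be the weight of its items that have ever entered level $j$, plus the weight of its items now below level $j$. Thus $F_0$ is the number of items it has received, and $F_D$ is its buffered weight. Summing (4) over the halvings at level $j$ gives
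$$F_{j+1}\ge\Big(1-\frac1{2D}\Big)F_j-\frac{D\alpha N}{2k},\qquad\text{so}\qquad F_D\ge\frac{F_0}2-\frac{D^2\alpha N}{2k}.$$
Since $\ln(1+y)\ge y/2$ on $[0,1]$, we also have $kF_D/(2N)\le\ln\Phi\le2\alpha$. Claim 2 follows. ∎

### C.3 Main Proof

The lower bound follows from Lemmas C.1 and C.3. If the $m$ of Lemma C.3 exceeds $T$, Lemma C.1 alone suffices. When $B\ge S$, the upper bound follows from Lemmas C.4 and C.5.

When $S>B$, run the first predictor of Lemma C.4. Represent an arm with prediction $u$ by the item $(\tilde x,\tilde u)$. Apply Lemma C.6 with $N=nT$ to the empty set and the sets
$$A_f=\{(\tilde x,\tilde u):|f(\tilde x)-\tilde u|>7/T\},\qquad f\in\mathcal N.$$
In each round, feed the arms in order, stop at the first marked one, and play it. If none is marked, play greedily. Restart the marking procedure after every surprise. There are at most $L+1$ epochs.

By (3), an arm whose item lies in $A_{f^*}$ is a surprise if played. Hence $A_{f^*}$ stays alive until the epoch's last round. An arm whose item lies outside $A_{f^*}$ has prediction error at most $10/T$. So a round costs at most $20/T$ unless it contains a mark or an unmarked item of $A_{f^*}$. Since $L,\alpha,D=O(P)$,
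$$\mathbf R_T\le20+2(L+1)\Big(2k\alpha+\frac{(8+D^2)\alpha nT}k\Big)=O\Big(P^2k+\frac{nP^4T}k\Big).$$
The memory used is $O(kP^2)$ bits. Take $k=\lfloor\min\{\sqrt T,S/(CP^2)\}\rfloor$. ∎

## Appendix D. Proof of Theorem 4

### D.1 Decoys and Targets from LWE

Represent $\mathbb Z_q$ by $\{0,\dots,q-1\}$. For $y=(\mathbf a,b)\in\mathbb Z_q^{\kappa+1}$, put $\xi(y)=(b-\langle\mathbf a,\mathbf s\rangle)/q$, computed over the reals. Call $y$ a *decoy* if $\xi(y)$ is within $3/\kappa$ of an integer. Call it a *target of type $j$* if $\xi(y)$ is within $3/\kappa$ of $j+1/2$. All types lie in $\mathcal J=\{-\kappa q,\dots,0\}$, and $|\mathcal J|\le3\kappa^3$.

**Lemma D.1.** *Let $\Gamma=300\kappa^7$. There is an efficiently computable embedding $x(y,v)$ of points $y$ and tags $v\in\{\pm1\}^\kappa$ into the unit ball of $\mathbb R^d$ with the following property. For every $\mathbf s$, every $j\in\mathcal J$ and every tag $v^*$, some neuron is zero on all points with other tags, zero on all decoys, and at least $1/(2\Gamma)$ on targets of type $j$ with tag $v^*$.*

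*Proof.* Let $\bar y=(\mathbf a/q,b/q,1)$ and $x(y,v)=(\bar y\otimes\bar y,v)/(2\kappa)$, padded with zeros. For large $\kappa$, this has dimension at most $d$ and norm at most one. Put $\beta=(-\mathbf s,1,-j-1/2)$, so that $\|\beta\|^2\le8\kappa^6$. Let $\mathbf e$ be the last basis vector of $\mathbb R^{\kappa+2}$, and set
$$\theta=\frac{2\kappa}\Gamma\big(-16\,\beta\otimes\beta+(1-\kappa)\,\mathbf e\otimes\mathbf e,\ v^*\big).$$
Then $\|\theta\|\le1$ and
$$\Gamma\langle\theta,x(y,v)\rangle=1-16\big(\xi(y)-j-\tfrac12\big)^2+\big(\langle v,v^*\rangle-\kappa\big).$$
The last term is zero if $v=v^*$, and at most $-2$ otherwise. The subtracted square term is at least $1$ on decoys, and at most $144/\kappa^2\le1/2$ on targets of type $j$. ∎

**Lemma D.2.** *Let a circuit $\pi$ map each sequence of at most $T'\le T$ pairs of points to a position in its last pair, where $(\kappa T\,\mathrm{size}(\pi))^C\le\Lambda$. From $4\kappa T$ LWE samples one can construct, with probability at least $1-3/\Lambda$, a sequence of $T'$ pairs such that in every round $\pi$ selects a decoy and the other point is a target.*

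*Proof.* To *shift* a point, add $\lfloor q/2\rfloor$ to its last coordinate modulo $q$. In each round, form $2\kappa$ pairs from fresh samples. Shift the first point in $\kappa$ of the pairs and the second point in the others. Append to the sequence the first pair on which $\pi$ would select the unshifted point. Abort if there is none.

Suppose the samples are uniform. Then the pairs are independent and uniform given the sequence so far. If $\pi$ selects the first position with probability $a$, the round aborts with probability $(a(1-a))^\kappa\le4^{-\kappa}$. The total abort probability is at most $T4^{-\kappa}\le1/\Lambda$.

A circuit of size at most $\Lambda$ decides whether the construction aborts. So on LWE samples it aborts with probability at most $2/\Lambda$. All errors satisfy $|e|\le2\kappa$, except with probability at most $8\kappa Te^{-2\kappa}\le1/\Lambda$. In that case unshifted samples are decoys and shifted samples are targets. ∎

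### D.2 Main Proof

The upper bound follows from Lemmas C.4 and C.5. Since $T\le2^\kappa$, Lemma C.1 gives the lower bound $c\sqrt T$. We may therefore assume $T\ge16$ and $B\le\sqrt T$, and we use two arms.

**The null game.** Give the learner reward zero in every round. The game has up to $2B+1$ phases, with distinct tags $v_\ell$. For each phase $\ell$, draw in advance an independent secret $\mathbf s_\ell$ and its LWE samples. Maintain the seed set $\mathcal R$ as in Appendix C.1.

At the start of phase $\ell$, regard each possible continuation of the history by pairs with tag $v_\ell$ as a question. A seed answers it with the position that the learner would play in the continuation's last round. There are at most $Tq^{2(\kappa+1)T}$ questions, so Lemma C.2 gives a committee of $O(T\kappa^2)$ seeds.

Hard-wire this committee and the history. The majority vote is then a circuit $\pi_\ell$ of size polynomial in $dnT\mathsf t$. Finding the committee may take exponential time. However, it depends only on the earlier phases, so $\pi_\ell$ is independent of $\mathbf s_\ell$ and its samples. Lemma D.2 therefore applies conditionally on the past.

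Present the resulting sequence, embedded with tag $v_\ell$, until the learner disagrees with $\pi_\ell$. Then update $\mathcal R$ and start the next phase. If the construction of Lemma D.2 fails, present zero vectors from then on.

There are at most $2B$ disagreements, so $2B+1$ phases suffice. With probability at least $1-3(2B+1)/\Lambda\ge1/2$, no construction fails. In that case, in at least $T-2B\ge T/2$ rounds the learner plays a decoy and declines a target.

**The true game.** Choose a phase $\ell^*\in[2B+1]$ and a type $j^*\in\mathcal J$ uniformly and independently. Let the reward be the neuron of Lemma D.1 for $(\mathbf s_{\ell^*},j^*,v_{\ell^*})$. Use the context rule above through phase $\ell^*$, and zero vectors afterwards.

All arms in earlier phases have reward zero. In phase $\ell^*$, the learner plays only decoys until it disagrees. The contexts and plays therefore coincide with those of the null game through the end of that phase.

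Each round counted above costs at least $1/(2\Gamma)$ when $(\ell^*,j^*)$ equals its phase and its target's type. The expected regret is thus at least
$$\frac12\cdot\frac T2\cdot\frac1{(2B+1)|\mathcal J|}\cdot\frac1{2\Gamma}\ge\frac{cT}{d^5(B+1)}.$$
The secrets, the samples and $(\ell^*,j^*)$ are independent of the learner's seed. Fixing them by averaging gives the required instance. ∎
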